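\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Spatial Differencing for Sample Selection Models with Unknown Error Distributions: Root-$N$ Estimation from Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a sample selection model in which both equations contain sub-location effects that may be correlated with the regressors. Only two neighbours per sub-location are needed. The errors share a normal factor, but neither error has a known distribution. We construct an estimator of the outcome coefficients that is asymptotically normal at the parametric rate, and we give consistent standard errors. The estimator uses no restriction on the inverse Mills ratio, no first-step estimate of the selection equation and no kernel smoothing. When the selection error is normal, the effects are entirely unrestricted and the selection parameter is also identified. Finally, we show that normality of the common factor cannot be dispensed with: for any other smooth positive factor density, pairs carry zero information about the outcome coefficients. The results also apply to two-period panels.
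\end{abstract}

\section{Introduction}

Comparing neighbours is a common way to remove unobserved local conditions from a linear regression \citep{black,duranton}. \citet{kt}, henceforth KT, carry this device over to the model of \citet{heckman}, where local conditions also affect who is observed. The difference between two neighbours then still contains the local effect, inside two inverse Mills ratios. KT assume that it cancels there too. Under this assumption and normal errors, their Theorems 1 and 2 give identification and root-$N$ asymptotic normality. This paper obtains root-$N$ asymptotic normality for the outcome coefficients without the cancellation assumption and without normal errors.

To see the difficulty, think of two women who live on the same street and whose wages are observed only if they work. Differencing their wages removes the effect of the street on pay. If one of them was less likely to work, however, she is more strongly selected, by an amount that depends on the unobserved job opportunities near the street. We show in Section 2 that KT's assumption holds only when the two women have the same selection index.

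Our approach is to reweight such a pair by an exponential function of its wage difference. When the two equations share a normal factor, this has the same effect as moving the two selection indices in opposite directions. Two weights that lead to the same two indices in reverse order therefore give the same selection probability, whatever the street effect. Each weight also introduces a value of the unknown moment generating function of the wage error. These values cancel when pairs from three different locations are combined. The result is an exact moment condition that contains no unknown function. Most of the work lies in proving that it determines the outcome coefficients and has a Jacobian of full rank.

The closest literature is that on selection in short panels, since a pair of neighbours is formally a two-period panel. With fixed effects in both equations, the benchmark is \citet{kyr}. She assumes only that the errors are exchangeable, and uses a kernel to keep the pairs whose selection indices nearly coincide. Her estimator needs smoothness conditions and a preliminary estimate of the index, and it converges more slowly than $N^{-1/2}$. \citet{sakamoto} extends it to dyadic data. The parametric rate has been reached by modelling the selection effect \citep{wooldridge,rochina,gayle} or by using a special regressor \citep{lewbel}. \citet{baltagi} describe cases in which no correction is needed. To our knowledge, no earlier estimator attains this rate from pairs with unrestricted effects and a continuously distributed index. Our error structure is more restrictive than Kyriazidou's, and Theorem 4 shows that some such restriction is unavoidable.

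Several of our tools come from earlier work. \citet{honore92,honore98} uses symmetry and normality to remove fixed effects from censored regressions, and \citet{bonhomme} gives the general theory of moment conditions that are free of fixed effects. Exchanging two observations to eliminate a nuisance function from an exponentially tilted density is the idea behind the pairwise likelihood of \citet{liang}. Factor structures for the errors of two-equation models appear in \citet{aakvik} and \citet{khan}. Our negative result follows the method of \citet{cham86}. It is analogous to the result of \citet{cham10} that only logistic errors permit the parametric rate in two-period binary panels.

Section 2 presents the model and treats identification, estimation and standard errors in turn. Section 3 shows that the common factor has to be normal, and Section 4 concludes. The longer proofs are in the Appendix.

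\section{Sample Selection Models with a Common Normal Factor}

Consider two individuals $i$ and $k$ in the same sub-location. For $l\in\{i,k\}$,
\begin{equation}\label{model}
d_l=1\{z_l'\beta+\theta+\varepsilon_{1l}>0\},\qquad
y_l=x_l'\delta_0+\gamma+\varepsilon_{2l},
\end{equation}
and $y_l$ is observed only if $d_l=1$. The unobserved variables $\theta$ and $\gamma$ collect the location and sub-location effects. Write $X=(x_i,x_k,z_i,z_k)$ and $D=d_id_k$, and let $\Delta A=A_i-A_k$ for any variable $A$. The data on the pair are $O=(X,d_i,d_k,d_iy_i,d_ky_k)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\lambda=\phi/\Phi$.

KT's Assumption I3 takes $\theta\ne0$ and implies that
\[
\lambda(z_i'\beta+\theta)-\lambda(z_i'\beta)=\lambda(z_k'\beta+\theta)-\lambda(z_k'\beta).
\]
Since $\lambda$ is strictly convex \citep{sampford}, the map $t\mapsto\lambda(t+\theta)-\lambda(t)$ is strictly monotone. The display therefore forces $\Delta z'\beta=0$. In that case the differenced Mills ratio vanishes, so there is no selection bias to correct and its coefficient cannot be recovered from the differenced regression. We work instead with the following assumptions.

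\head{Assumption I1:} $\varepsilon_{1l}=\xi_l+u_l$ and $\varepsilon_{2l}=\rho\xi_l+v_l$, where:
\begin{itemize}
\item[(i)] $\xi_i$ and $\xi_k$ are independent $\mathcal N(0,1)$ variables, independent of $(X,\theta,\gamma,u_i,u_k,v_i,v_k)$;
\item[(ii)] $(u_i,u_k)$ is exchangeable given $(X,\theta)$;
\item[(iii)] given $X$, $\Delta v$ is symmetric about zero and independent of $(\theta,u_i,u_k)$, and its characteristic function is nonzero on a dense set.
\end{itemize}

\head{Assumption I2:} No nontrivial linear combination of the components of $\Delta z$ is almost surely zero. The same is true of $(\Delta x,\Delta z'\beta)$.

\medskip
The distributions of $u$ and $v$ are unknown, and that of $u$ may vary with $(X,\theta)$. The difference $\Delta v$ is symmetric whenever $v_i$ and $v_k$ are identically distributed and independent, however skewed they are. We call $u_i=u_k=0$ the \emph{probit case}. It has the form of KT's Condition 3 and contains the bivariate normal model. Assumption I2 is the usual exclusion restriction.

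\subsection{Identification via Spatial Differencing}

Let $a=\Delta z'\beta/2$ and $\eta_l=\theta+u_l+(z_i+z_k)'\beta/2$. For complex $t$, define
\[
P_X(t)=e^{-t^2}E\big[e^{t\Delta\xi}\,1\{\eta_i+\xi_i>0,\ \eta_k+\xi_k>0\}\,\big|\,X\big].
\]
Since $\Delta\xi\sim\mathcal N(0,2)$, this function is entire and $|P_X(t)|\le e^{(\mathrm{Im}\,t)^2}$. Exchanging $i$ and $k$ shows that it is even. For real $t$, the factor $e^{t\Delta\xi-t^2}$ is the likelihood ratio for shifting $(\xi_i,\xi_k)$ by $(t,-t)$. Hence
\[
P_X(t)=E[\Phi(\eta_i+t)\Phi(\eta_k-t)\mid X]>0,\qquad t\in\R.
\]

\begin{lem}\label{factor}
Under Assumption I1, for every complex $s$ with $E[e^{(\mathrm{Re}\,s)\Delta v}|X]<\infty$,
\[
\Lambda_X(s):=E[De^{s\Delta y}\mid X]=e^{s\Delta x'\delta_0}\,L_X(s)\,P_X(a+\rho s),
\]
where $L_X(s)=e^{\rho^2s^2}E[e^{s\Delta v}|X]$ is even.
\end{lem}

\begin{proof}
We have $D=1\{\eta_i+\xi_i+a>0,\ \eta_k+\xi_k-a>0\}$. Shifting $(\xi_i,\xi_k)$ by $(a,-a)$ gives
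\begin{align*}
E[De^{\rho s\Delta\xi}|X]&=E\big[1\{\eta_i+\xi_i>0,\ \eta_k+\xi_k>0\}\,e^{\rho s(\Delta\xi-2a)}e^{a\Delta\xi-a^2}\big|X\big]\\
&=e^{\rho^2s^2}P_X(a+\rho s).
\end{align*}
It remains to note that $\Delta y=\Delta x'\delta_0+\rho\Delta\xi+\Delta v$, and that $\Delta v$ is independent of $(D,\Delta\xi)$ given $X$.
\end{proof}

The selection bias in $\Delta y$ is $\rho P_X'(a)/P_X(a)$, which depends on the distribution of the effects. In the probit case this dependence fades far from the real axis.

\begin{lem}\label{tail}
In the probit case, as $|\mathrm{Im}\,t|\to\infty$ with $\mathrm{Re}\,t$ bounded, $P_X(t)$ is eventually nonzero and
\[
P_X'(t)/P_X(t)=-2t-2/t+O(|t|^{-3}).
\]
In particular, $(\log P_X)''$ is not periodic on $\R$.
\end{lem}

Here and below, constant functions count as periodic.

\begin{proof}
Now $\eta_i=\eta_k=\eta$, and the event in the definition of $P_X$ is $\{\xi_i+\xi_k>|\Delta\xi|-2\eta\}$. The sum and the difference of $\xi_i$ and $\xi_k$ are independent. Thus $e^{t^2}P_X(t)=C_0(t)$, where
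\[
C_n(t)=2\int_0^\infty\cosh(tw)\,q^{(n)}(w)\,dw,\qquad
q(w)=\frac{e^{-w^2/4}}{\sqrt{4\pi}}\,E\Big[\Phi\Big(\frac{2\eta-w}{\sqrt2}\Big)\Big|X\Big].
\]
Every derivative of $q$ decays faster than any exponential, so each $C_n$ is bounded on vertical strips. Two integrations by parts give $t^2C_n=2q^{(n+1)}(0)+C_{n+2}$. Using this for $n=0,2,4$, we find that on vertical strips
\[
t^2e^{t^2}P_X(t)=2q'(0)+2q'''(0)t^{-2}+O(|t|^{-4}).
\]
By Cauchy's estimate, the derivative of the right side is $O(|t|^{-3})$. Also $q'(0)=-(8\pi)^{-1/2}E[\phi(\sqrt2\eta)|X]<0$. Taking logarithmic derivatives gives the expansion.

If $(\log P_X)''$ had a period $T>0$, the meromorphic function $(P_X'/P_X)(t+T)-(P_X'/P_X)(t)$ would be constant. But it equals $-2T+2T/t^2+O(|t|^{-3})$.
\end{proof}

\begin{thm}
Consider model (\ref{model}) in the probit case. Under Assumptions I1 and I2, $\delta_0$ and $\rho$ are identified. If $\rho\ne0$, so is $\beta$.
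\end{thm}

\head{Proof of Theorem 1:}
The data determine $\Lambda_X$ on the imaginary axis, where it is nonzero on a dense open set. On that set Lemma \ref{factor} gives
\[
\frac{\Lambda_X(s)}{\Lambda_X(-s)}=e^{2s\Delta x'\delta_0}\,\frac{P_X(\rho s+a)}{P_X(\rho s-a)}.
\]
By Lemma \ref{tail}, the logarithmic derivative of this ratio is $2T_0+2T_2/s^2+O(|s|^{-3})$ as $|s|\to\infty$, where
\[
T_0=\Delta x'\delta_0-\rho^2T_2,\qquad
T_2=\begin{cases}\Delta z'\beta/\rho&\text{if }\rho\neq0,\\ 0&\text{if }\rho=0.\end{cases}
\]
So $T_0$ and $T_2$ are identified functions of $X$. By I2, $T_2=0$ almost surely if and only if $\rho=0$, and in that case $T_0$ determines $\delta_0$.

Otherwise, by I2, $(\delta_0,-\rho^2)$ is the unique vector of coefficients that expresses $T_0$ in terms of $(\Delta x,T_2)$. As in \citet{manski}, $E[d_i-d_k|X]=E[\Phi(\eta+a)-\Phi(\eta-a)|X]$ has the sign of $\Delta z'\beta$. Comparing it with the sign of $T_2$ gives the sign of $\rho$. Finally, $\rho T_2=\Delta z'\beta$ determines $\beta$. \qed

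\medskip
Theorem 1 allows discrete regressors, heteroskedastic outcome errors and any distribution of $(\theta,\gamma)$ given $X$. Its proof uses the tail of a characteristic function, so it does not by itself lead to a root-$N$ estimator.

\subsection{Estimation and Asymptotic Properties}

We take one pair from each of $J$ locations and index the pairs by $j$. When location sizes are bounded, as in KT, $J$ is of the same order as the number $N$ of individuals. From now on $u$ need not be zero.

Besides $\delta_0$, the estimator involves the auxiliary parameter $\kappa_0=\beta/(2\rho)$. For a trial value $\vartheta=(\delta,\kappa)$, let
\[
r_j=\Delta y_j-\Delta x_j'\delta,\qquad b_j=\Delta z_j'\kappa .
\]
For three locations, put $t_1=b_2+b_3$, $t_2=b_3-b_1$ and $t_3=-b_1-b_2$. Our moment function is
\begin{equation}\label{psi}
\psi(O_1,O_2,O_3;\vartheta)=D_1D_2D_3\,\exp\Big(-\sum_{j=1}^3b_jr_j\Big)\sinh\Big(\sum_{j=1}^3t_jr_j\Big).
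\end{equation}
The $t_j$ are chosen so that
\begin{equation}\label{cycle}
t_1-b_1=t_2+b_2,\qquad t_2-b_2=t_3+b_3,\qquad t_3-b_3=-(t_1+b_1).
\end{equation}
Suppose that $\rho\neq0$ and that $L_X=L$ does not depend on $X$. At $(\delta_0,\kappa_0)$, Lemma \ref{factor} gives
\[
2E[\psi|X_1,X_2,X_3]=\prod_{j=1}^3L(t_j-b_j)P_{X_j}(\rho t_j)-\prod_{j=1}^3L(t_j+b_j)P_{X_j}(-\rho t_j).
\]
This is zero by (\ref{cycle}), because $L$ and the $P_{X_j}$ are even.

We use a continuum of exponential instruments, following \citet{bierens} and \citet{carrasco}. Let $\mathcal H=L^2([0,1]^{3\dim X})$. Let $\Psi(O_1,O_2,O_3;\vartheta)\in\mathcal H$ be the average, over the six orderings of the three observations, of the function
\[
(\tau_1,\tau_2,\tau_3)\mapsto\psi(O_1,O_2,O_3;\vartheta)\,e^{\tau_1'X_1+\tau_2'X_2+\tau_3'X_3}.
\]
Define
\[
m(\vartheta)=E\Psi(O_1,O_2,O_3;\vartheta),\qquad
\hat m(\vartheta)=\binom J3^{-1}\sum_{j_1<j_2<j_3}\Psi(O_{j_1},O_{j_2},O_{j_3};\vartheta).
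\]
Inner products of the instruments have closed forms, so no numerical integration is required.

The parameter space is $\Theta=\mathcal D\times\K$. Draw a point $\kappa^\circ$ uniformly from $\K$, independently of the data. All results are conditional on $\kappa^\circ$ and hold for almost every draw. The procedure has two steps.

\begin{itemize}
\item[] \textbf{Step 1:} Let $\tilde\vartheta=(\tilde\delta,\tilde\kappa)$ minimize $\|\hat m(\vartheta)\|^2+J^{-3/4}|\kappa-\kappa^\circ|^2$ over $\Theta$.
\item[] \textbf{Step 2:} Let $\hat M$ be the derivative of $\hat m$ at $\tilde\vartheta$, with adjoint $\hat M^*$. Let $\hat B$ consist of the rows of $(\hat M^*\hat M+J^{-1/4}I)^{-1}\hat M^*$ that correspond to $\delta$. Set
\[
\hat\delta=\tilde\delta-\hat B\,\hat m(\tilde\vartheta).
\]
\end{itemize}

The penalty in Step 1 breaks ties, which do occur. For example, if $P_X$ does not depend on $X$, then $(\delta_0,\kappa_0/2)$ also satisfies the moment condition. We prove that every solution has $\delta=\delta_0$. The ridge term in Step 2 deals with the case $\rho=0$, where every $\kappa$ gives a solution.

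\head{Assumption E1:} $O_1,\dots,O_J$ are independent and identically distributed, and $X$ is bounded. The sets $\mathcal D$ and $\K$ are compact, $\K$ has positive Lebesgue measure, and $\delta_0\in\mathcal D$. If $\rho\ne0$, then $\kappa_0\in\K$.

\head{Assumption E2:}
\begin{itemize}
\item[(i)] For each $\kappa\in\K$, $\Delta z'\kappa$ has no atoms, and no nontrivial linear combination of $(\Delta x,\Delta z'\kappa)$ is almost surely zero.
\item[(ii)] For each vector $c$, if $\Delta z'c$ has an atom, then it has an atom at zero.
\item[(iii)] $\Delta v$ is independent of $X$, and $Ee^{7\bar b|\Delta v|}<\infty$. Here $\bar b$ is a bound on $|\Delta z'\kappa|$ over a closed box $\mathcal B\supset\Theta$ with nonempty interior.
\end{itemize}

Part (i) holds if $z$ contains a variable that is excluded from $x$, whose difference is continuously distributed given the other differences, and whose coefficient is nonzero on $\K$. Part (ii) allows dummies. It holds whenever $z_i$ and $z_k$ are independent draws from a distribution specific to the sub-location.

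The probit case needs nothing more. For general $u$ we add three conditions.

\head{Assumption E3:} Either (a) the probit case holds, or (b) all of the following hold:
\begin{itemize}
\item[(b1)] for each $X$ in the support, $(\log P_X)''$ is not periodic on $\R$;
\item[(b2)] for each real $t$, $P_X(t)$ is continuous in $X$ on the support;
\item[(b3)] for each $\kappa\in\K$, any linear form in $(\Delta x,\Delta z)$ that vanishes at all support points with $\Delta z'\kappa=0$ is almost surely a multiple of $\Delta z'\kappa$.
\end{itemize}

Condition (b1) is weak. Since $P_X$ is even and tends to zero along $\R$, it can fail only if $\log P_X(t)=-Ct^2+O(1)$ for some $C>0$. On the other hand, $P_X(t)\ge\frac14\Pr(\eta_i>-t,\ \eta_k>t\mid X)$. So (b1) holds, for any distribution of $\theta$, if $u_i$, $u_k$ and $\theta$ are independent given $X$ and $u_l$ has an exponential or heavier right tail. Condition (b2) holds if the conditional distribution of $(\eta_i,\eta_k)$ is weakly continuous in $X$. Condition (b3) corresponds to the rank condition of \citet{kyr}. It holds if the excluded variable has enough range to offset the rest of the index.

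\begin{thm}
Consider model (\ref{model}) under Assumptions I1, I2 and E1 to E3, with any value of $\rho$. As $J\to\infty$:
\begin{itemize}
\item[(i)] $\hat\delta\to^p\delta_0$. Moreover, $\tilde\vartheta$ converges in probability to a point $\vartheta^*=(\delta_0,\kappa^*)$, and $\hat B$ converges in probability to a bounded linear map $B$.
\item[(ii)] $\sqrt J(\hat\delta-\delta_0)\to^d\mathcal N(0,\Omega)$, where
\[
\Omega=9\,\mathrm{Var}\big(B\bar\Psi(O_1)\big),\qquad\bar\Psi(o)=E\Psi(o,O_2,O_3;\vartheta^*).
\]
\item[(iii)] $\Omega$ is positive definite if $\rho\neq0$ or if $\Delta v$ is not discrete.
\end{itemize}
\end{thm}

\head{Proof of Theorem 2:} See the Appendix.

\medskip
Pairs with $D_j=0$ contribute nothing to (\ref{psi}), and no binary choice model is ever fitted. The incidental parameter problem of a probit with local effects therefore does not arise.

\subsection{Estimator of Variance}

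Let $\hat\Psi_j$ be the average of $\Psi(O_j,O_{j_2},O_{j_3};\tilde\vartheta)$ over all $j_2<j_3$ different from $j$, and put
\[
\hat\Omega=\frac9J\sum_{j=1}^J(\hat B\hat\Psi_j)(\hat B\hat\Psi_j)'.
\]

\begin{thm}
Under the assumptions of Theorem 2, $\hat\Omega\to^p\Omega$.
\end{thm}

\head{Proof of Theorem 3:}
Let $\Psi_j^*$ be the same average evaluated at $\vartheta^*$. The derivative of $\Psi$ has a square-integrable envelope on $\mathcal B$, as shown in the Appendix. Hence
\[
J^{-1}\sum_j\|\hat\Psi_j-\Psi_j^*\|^2=O_p(1)\,|\tilde\vartheta-\vartheta^*|^2=o_p(1).
\]
Given $O_j$, $\Psi_j^*$ is a U-statistic with mean $\bar\Psi(O_j)$, so $E\|\Psi_j^*-\bar\Psi(O_j)\|^2=O(1/J)$. The result follows from $\hat B\to^pB$, $E\bar\Psi(O_1)=0$ and the law of large numbers. \qed

\section{Necessity of the Normal Factor}

The only parametric distribution left in Assumption I1 is that of $\xi$. One might hope to treat it as unknown too, or to replace it with another known distribution. Neither is possible with pairs.

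Call a density \emph{regular} if it is positive, twice continuously differentiable and has finite Fisher information for location.

\begin{thm}
In Assumption I1(i), replace the normal density by a known regular density $f$ that is not normal. Let $\rho\ne0$, let $X$ be bounded, and let $\Delta z'\beta$ have no atoms. Suppose that at the true distribution:
\begin{itemize}
\item[(i)] $(\eta_i,\eta_k,\gamma)$ is independent of $X$ and has a regular density that is symmetric in its first two arguments;
\item[(ii)] $v_i$ and $v_k$ are identically distributed and independent of each other and of all other variables.
\end{itemize}
Then for every vector $c$ and every $\epsilon>0$, there is a one-parameter submodel through the true distribution, with outcome coefficient $\delta_0+sc$, that is differentiable in quadratic mean at $s=0$ and in which $O$ has Fisher information less than $\epsilon$. Along it, $(\eta_i,\eta_k)$ remains exchangeable given $(X,\gamma)$, while $\beta$, $\rho$, $f$ and the distribution of $v$ are fixed.
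\end{thm}

\head{Proof of Theorem 4:} See the Appendix.

\medskip
By the convolution theorem, no nonzero linear combination of $\delta_0$ then has a regular root-$J$ estimator based on $J$ pairs \citep[see][]{cham86}. The submodels satisfy the conditional exchangeability assumption of \citet{kyr}. That assumption alone therefore cannot deliver regular estimation at the parametric rate.

\section{Conclusion}

Two neighbours per sub-location are enough to estimate the outcome equation of a sample selection model at the parametric rate, with local effects in both equations and unknown error distributions. What makes this possible is a normal factor common to the two errors, and no other regular factor density can take its place.

The results have limits. The selection parameter $\rho$ is identified in the probit case, but we obtain no rate for it. Theorem 2 requires bounded regressors, a continuously distributed index and an exponential moment of the outcome error. Its normal approximation is pointwise, and we do not claim that it is uniform near $\rho=0$. We have not studied efficiency or finite-sample behaviour. Since the exponential weights can be very variable, both deserve attention before the method is applied.

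\section*{Appendix}

\head{Proof of Theorem 2:}
We first compute the conditional mean of $\psi$. We then study the zeros of $m$ and its derivative at those zeros, and finally derive the limit distribution.

\head{Preliminaries.}
On $\mathcal B$ we have $|t_j\pm b_j|\le3\bar b$. Each derivative $\partial^\alpha\Psi$ with respect to $\vartheta$ is therefore bounded in norm by a constant times
\[
\prod_{j=1}^3(1+|\Delta\varepsilon_{2j}|)^{|\alpha|}e^{3\bar b|\Delta\varepsilon_{2j}|},
\]
which is square integrable by E2(iii). So $m$ is smooth, and the variance bound for U-statistics gives $E\|\partial^\alpha(\hat m-m)(\vartheta)\|^2\le C_\alpha/J$ on $\mathcal B$. The supremum of a smooth function on a box is bounded by a constant times the sum of the $L^1$ norms of finitely many of its derivatives. Hence, for every $\alpha$,
\begin{equation}\label{unif}
\sup_{\mathcal B}\|\partial^\alpha(\hat m-m)\|=O_p(J^{-1/2}).
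\end{equation}

For real $b$, define the commuting operators
\[
\nabla_bf(t)=f(t+b)-f(t-b),\qquad\nabla^+_bf(t)=f(t+b)+f(t-b).
\]
They satisfy
\begin{equation}\label{add}
\nabla_b\nabla_e^++\nabla_b^+\nabla_e=2\nabla_{b+e}.
\end{equation}
Let $\mu_j=\Delta x_j'(\delta_0-\delta)$. If $\rho\ne0$, let
\[
b_j^0=\Delta z_j'\kappa_0,\qquad e_j=b_j^0-b_j,\qquad p_j(t)=P_{X_j}(\rho t),\qquad g_j=p_j'/p_j,
\]
and let $h_j=\log p_j$ on $\R$. The function $g_j$ is meromorphic, with simple poles and integer residues. By Lemma \ref{tail} or (b1), $h_j''$ is not periodic. Define the odd real-analytic function
\[
G_j(t)=2\mu_jt+\nabla_{e_j}h_j(t).
\]
If $\rho=0$, all terms involving $h_j$ are omitted, here and below.

Apply Lemma \ref{factor} at $s=\pm t_j-b_j$. By (\ref{cycle}), the two resulting products contain the same values of $L$. Thus, for all $\vartheta\in\mathcal B$,
\begin{equation}\label{cond}
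E[\psi|X_1,X_2,X_3]=W(e^S-1),\qquad S=G_1(b_3+b_2)+G_2(b_3-b_1)-G_3(b_1+b_2),
\end{equation}
where $W>0$ is smooth in $\vartheta$. Exchanging the first two locations gives
\begin{equation}\label{swap}
S(X_1,X_2,X_3)-S(X_2,X_1,X_3)=F(b_3),
\end{equation}
where the function
\[
F=\nabla_{b_2}G_1-\nabla_{b_1}G_2=4(\mu_1b_2-\mu_2b_1)+\nabla_{b_2}\nabla_{e_1}h_1-\nabla_{b_1}\nabla_{e_2}h_2
\]
depends only on $(X_1,X_2,\vartheta)$.

Call $\vartheta\in\Theta$ a \emph{root} if $m(\vartheta)=0$, and let $\mathcal R$ be the set of roots. A compactly supported signed measure whose Laplace transform vanishes on a cube is zero. So $\vartheta$ is a root if and only if $S=0$ almost surely. In particular, $(\delta_0,\kappa_0)$ is a root if $\rho\ne0$. If $\rho=0$, then $m(\delta_0,\kappa)=0$ throughout $\mathcal B$.

A nonzero real-analytic function has countably many zeros, and $b_3$ has no atoms. Therefore (\ref{swap}) shows that at a root
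\begin{equation}\label{Fzero}
F\equiv0\quad\text{for almost every }(X_1,X_2).
\end{equation}

\begin{lem}\label{global}
Every root has $\delta=\delta_0$.
\end{lem}

\begin{proof}
By E2(i), it suffices to show that $\mu_1$ is almost surely a constant multiple of $b_1$. This will follow if $\mu_1b_2=\mu_2b_1$ almost surely, because the independent variables $\mu_1/b_1$ and $\mu_2/b_2$ are then equal, hence constant. When $\rho=0$, that equality is (\ref{Fzero}). Now let $\rho\ne0$.

Under E3(a), Lemma \ref{tail} gives, on vertical strips,
\[
G_j'(t)=2\mu_j+\nabla_{e_j}g_j(t)=2\mu_j-4\rho^2e_j+4e_j/t^2+O(|t|^{-3}).
\]
The function $e^{G_j}$ extends to the meromorphic function $R_j(t)=e^{2\mu_jt}p_j(t+e_j)/p_j(t-e_j)$. By (\ref{Fzero}), the identity $R_1(t+b_2)/R_1(t-b_2)=R_2(t+b_1)/R_2(t-b_1)$ holds on $\mathbb C$. So for large real $\omega$,
\[
\int_{-b_2}^{b_2}G_1'(\ii\omega+w)\,dw-\int_{-b_1}^{b_1}G_2'(\ii\omega+w)\,dw\in2\pi\ii\,\mathbb Z.
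\]
The left side equals
\[
4(\mu_1b_2-\mu_2b_1)-8(\rho^2+\omega^{-2})(e_1b_2-e_2b_1)+O(\omega^{-3}).
\]
Its imaginary part tends to zero, so it is zero for all large $\omega$. The coefficient of $\omega^{-2}$ gives $e_1b_2=e_2b_1$, and the constant term then gives $\mu_1b_2=\mu_2b_1$.

Under E3(b), condition (b2) extends (\ref{Fzero}) to all $X_1$ and $X_2$ in the support. Take a support point $X_1$ with $b_1=0$. Then $\nabla_{b_2}G_1\equiv0$ for uncountably many values of $b_2$. A continuous function with uncountably many periods is constant, and $G_1$ is odd, so $G_1\equiv0$. Differentiating twice gives $\nabla_{e_1}h_1''\equiv0$. Hence $e_1=0$ by (b1), and then $\mu_1=0$. By (b3), $\mu_1$ is almost surely a multiple of $b_1$.
\end{proof}

\begin{lem}\label{rank}
If $\rho\ne0$, the derivative $\partial_\vartheta m$ is injective at every root. If $\rho=0$, the derivative $\partial_\delta m$ is injective at every root.
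\end{lem}

\begin{proof}
Fix a root, and let a dot denote the derivative in a direction $(\dot\delta,\dot\kappa)$. Thus $\dot b_j=-\dot e_j=\Delta z_j'\dot\kappa$ and $\dot\mu_j=-\Delta x_j'\dot\delta$. Suppose that $\dot m=0$. Since $S=0$, equation (\ref{cond}) and the uniqueness of Laplace transforms give $\dot S=0$ almost surely. By (\ref{swap}), $\dot F(b_3)+F'(b_3)\dot b_3=0$. As $F\equiv0$ and $b_3$ has no atoms, $\dot F\equiv0$ for almost every $(X_1,X_2)$.

If $\dot\kappa=0$, this says that $\dot\mu_1b_2=\dot\mu_2b_1$, and $\dot\delta=0$ follows as in Lemma \ref{global}. It remains to rule out $\dot\kappa\ne0$ when $\rho\ne0$.

By Lemma \ref{global}, $\mu_j=0$. Differentiating $F$ therefore gives
\begin{equation}\label{Fdot}
0=\dot F=4(\dot\mu_1b_2-\dot\mu_2b_1)-\dot b_1A_{12}+\dot b_2A_{21},
\end{equation}
where
\[
A_{12}=\nabla_{b_2}\nabla^+_{e_1}g_1+\nabla^+_{b_1}\nabla_{e_2}g_2
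\]
and $A_{21}$ is obtained by exchanging the indices. Also, $F'\equiv0$ means that $\nabla_{b_1}\nabla_{e_2}g_2=\nabla_{b_2}\nabla_{e_1}g_1$. Together with (\ref{add}), this yields
\begin{equation}\label{key}
\nabla_{b_1}A_{12}=\nabla_{b_2}\big(\nabla_{b_1}\nabla^+_{e_1}+\nabla^+_{b_1}\nabla_{e_1}\big)g_1=2\,\nabla_{b_2}\nabla_{b_1^0}\,g_1 .
\end{equation}
Both (\ref{Fdot}) and (\ref{key}) extend to identities between meromorphic functions on $\mathbb C$.

Suppose that $\dot\kappa\neq0$, and consider the event
\[
\mathcal E=\{\dot b_1\ne0,\ \text{and }\dot b_2/\dot b_1\text{ is zero or irrational}\}.
\]
By I2, $\dot b_1$ is not almost surely zero. By E2(ii), $\dot b_2$ either has no atoms or has an atom at zero. So $\mathcal E$ has positive probability.

The poles of $A_{12}$ and $A_{21}$ are simple and have integer residues. By (\ref{Fdot}), $\dot b_1\,\mathrm{Res}\,A_{12}=\dot b_2\,\mathrm{Res}\,A_{21}$ at every point. On $\mathcal E$, all residues of $A_{12}$ must therefore vanish, so $A_{12}$ is entire. By (\ref{key}), the set of poles of $\nabla_{b_1^0}g_1$ is then invariant under translation by $2b_2$. This set is countable and depends only on $X_1$. If it is nonempty, only countably many values of $b_2$ leave it invariant, and these have probability zero. Hence $\nabla_{b_1^0}g_1$ is entire almost surely on $\mathcal E$.

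For such $X_1$, the functions $p_1(\cdot+b_1^0)$ and $p_1(\cdot-b_1^0)$ have the same zeros with the same multiplicities. Both are entire of order at most two. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two. On $\R$ the logarithm of the ratio is the odd function $\nabla_{b_1^0}h_1$, which must therefore be linear. So $h_1''$ has period $2b_1^0$. Since $b_1^0\neq0$ almost surely, this is a contradiction.
\end{proof}

\head{The first step.}
If $\rho\ne0$, Lemma \ref{rank} shows that the roots are isolated, so $\mathcal R$ is finite. If $\rho=0$, then $\mathcal R=\{\delta_0\}\times\K$. In both cases Lemma \ref{rank}, Taylor's theorem and compactness give a constant $C>0$ such that
\begin{equation}\label{lower}
\|m(\vartheta)\|\ge C\,\mathrm{dist}(\vartheta,\mathcal R),\qquad\vartheta\in\Theta.
\end{equation}
For almost every $\kappa^\circ$, a unique root $\vartheta^*=(\delta_0,\kappa^*)$ minimizes $|\kappa-\kappa^\circ|$ on $\mathcal R$. Indeed, $\kappa^*=\kappa^\circ$ if $\rho=0$, and otherwise ties occur only on finitely many hyperplanes.

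Let $\ell_J=\mathrm{dist}(\tilde\vartheta,\mathcal R)$. Compare the criterion at $\tilde\vartheta$ with its value at a nearest root. By (\ref{unif}), $\|\hat m(\tilde\vartheta)\|^2\le O_p(J^{-1})+O(J^{-3/4})\ell_J$. By (\ref{unif}) and (\ref{lower}), a bound of the same form holds for $\ell_J^2$. Hence $\ell_J=O_p(J^{-1/2})$.

Comparing instead with $\vartheta^*$ gives $|\tilde\kappa-\kappa^\circ|^2\le|\kappa^*-\kappa^\circ|^2+O_p(J^{-1/4})$. By compactness and the uniqueness of $\vartheta^*$, it follows that $\tilde\vartheta\to^p\vartheta^*$. Moreover $\tilde\delta-\delta_0=O_p(J^{-1/2})$. If $\rho\ne0$, then also $\tilde\kappa-\kappa^*=O_p(J^{-1/2})$, because $\mathcal R$ is finite.

\head{The second step.}
Let $M=(M_\delta,M_\kappa)$ be the derivative of $m$ at $\vartheta^*$. By (\ref{unif}), $\hat M\to^pM$. If $\rho\ne0$, then $M^*M$ is invertible, and $\hat B$ converges to the $\delta$-rows $B$ of $(M^*M)^{-1}M^*$.

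If $\rho=0$, then $m(\delta_0,\cdot)\equiv0$, so $M_\kappa=0$ and $\hat M_\kappa=O_p(J^{-1/2})$. The off-diagonal blocks of $\hat M^*\hat M+J^{-1/4}I$ are $O_p(J^{-1/2})$, and the inverse of its $\kappa$-block has norm at most $J^{1/4}$. The partitioned inverse formula gives $\hat B\to^pB=(M_\delta^*M_\delta)^{-1}M_\delta^*$.

In both cases $BM=(I,0)$, and
\[
m(\tilde\vartheta)=M(\tilde\vartheta-\vartheta^*)+o_p(J^{-1/2})=O_p(J^{-1/2}).
\]
For $\rho=0$, this follows by expanding in $\delta$ around $(\delta_0,\tilde\kappa)$. Applying (\ref{unif}) to first derivatives gives $\hat m(\tilde\vartheta)=\hat m(\vartheta^*)+m(\tilde\vartheta)+o_p(J^{-1/2})$. Therefore
\begin{align*}
\hat\delta-\delta_0&=\tilde\delta-\delta_0-B\hat m(\vartheta^*)-BM(\tilde\vartheta-\vartheta^*)+o_p(J^{-1/2})\\
&=-B\hat m(\vartheta^*)+o_p(J^{-1/2}).
\end{align*}
The leading term is a finite-dimensional U-statistic of order three, with mean zero and a square-integrable kernel. The central limit theorem of \citet{hoeffding} proves (i) and (ii).

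\head{Positive definiteness.}
Suppose that $c'\Omega c=0$. By (\ref{psi}), $c'B\bar\Psi(O)=D\,Q(X,\Delta y)$ for a function $Q$ that is entire in its second argument. This variable has mean and variance zero. Under the condition in (iii), the distribution of $\Delta y$ given $X$ and $D=1$ is not discrete. Since $\Pr(D=1|X)>0$, we get $Q(X,\cdot)\equiv0$ almost surely.

The kernel $\Psi$ is symmetric and depends on $(\delta,\Delta y_j)$ only through the $r_j$. Writing $\partial_2Q$ for the derivative in the second argument, we obtain
\[
c'=c'BM_\delta=-3E[D\,\partial_2Q(X,\Delta y)\,\Delta x']=0.
\]
This proves (iii). \qed

\bigskip
\head{Proof of Theorem 4:}
Adding $v$ to the observed outcomes is a known randomization of the data, which cannot increase information. So we may take $v=0$.

\head{The submodels.}
Let $\mathcal V$ be the set of functions $\nu(X,\eta_i,\eta_k,\gamma)$ that are bounded, have a bounded continuous gradient, are symmetric in $(\eta_i,\eta_k)$ and satisfy $E[\nu|X]=0$. For $\nu\in\mathcal V$ and small $s$, multiply the density of $(\eta_i,\eta_k,\gamma)$ by $1+s\nu$, and set the outcome coefficient to $\delta_0+sc$.

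The change of coefficient has the same effect on $O$ as adding $s\,x_l'c/\rho$ to $\xi_l$ and subtracting it from $\eta_l$. Thus $O$ is a fixed function of latent variables whose distribution is differentiable in quadratic mean. Their score is $\sigma_c+\nu$, where $\sigma_c$ is a square-integrable location score with $E[\sigma_c|X]=0$.

Differentiability in quadratic mean is preserved by a measurable map, and the new score is the conditional expectation of the old one \citep[Lemma 25.34]{vdv}. So the score of $O$ is $E[\sigma_c+\nu|O]$. It is therefore enough to show that $\{E[\nu|O]:\nu\in\mathcal V\}$ is dense among the square-integrable functions of $O$ with zero mean given $X$.

Let $\chi(O)$ be such a function, orthogonal to every $E[\nu|O]$. We show that $\chi=0$. Put $H=E[\chi|X,\eta_i,\eta_k,\gamma]$. The set $\mathcal V$ is dense among the symmetric square-integrable functions with zero mean given $X$. Hence, for almost every $X$,
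\begin{equation}\label{anti}
H(\eta_i,\eta_k,\gamma)+H(\eta_k,\eta_i,\gamma)=0\quad\text{almost everywhere.}
\end{equation}

\head{Solving (\ref{anti}).}
Since $f$ is not normal, $(\log f)''$ is not constant and has at most countably many periods. So we may fix an $X$ for which $2a$ is neither zero nor such a period.

The variables $\zeta_i=\xi_i+a$ and $\zeta_k=\xi_k-a$ have densities $f_+(t)=f(t-a)$ and $f_-(t)=f(t+a)$. We have $d_l=1\{\zeta_l>-\eta_l\}$, and $y_l$ equals $\gamma+\rho\zeta_l$ plus a constant. We can thus write
\[
\chi=\chi_0+d_i\chi_1(\gamma+\rho\zeta_i)+d_k\chi_2(\gamma+\rho\zeta_k)+d_id_k\chi_3(\gamma+\rho\zeta_i,\gamma+\rho\zeta_k).
\]
Given the effects, the two individuals are independent and each selection pattern has positive probability. Each of the four terms is therefore conditionally integrable for almost every $(\eta_i,\eta_k,\gamma)$. By monotonicity, for almost every $\gamma$ this holds for all $(\eta_i,\eta_k)$. For such $\gamma$, $H$ is continuous in $(\eta_i,\eta_k)$, so we may assume that (\ref{anti}) holds for all $(\eta_i,\eta_k)$.

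Letting both $\eta_i$ and $\eta_k$ tend to $-\infty$ in (\ref{anti}) gives $\chi_0=0$. Next let only $\eta_k$ tend to $-\infty$, and differentiate in $\eta_i$. After the change of variable $y=\gamma+\rho t$, we get
\[
\chi_1(y)f_+(t)+\chi_2(y)f_-(t)=0\quad\text{for almost every }(y,t).
\]
The function $\ell=\log(f_+/f_-)$ is not constant, because a density cannot be periodic. Hence $\chi_1=\chi_2=0$.

Finally, differentiate (\ref{anti}) in both $\eta_i$ and $\eta_k$, and divide by the two values of $f_-$. For almost every $(y,w,t)$,
\[
\chi_3(y,y+\rho w)\,e^{\ell(t)}+\chi_3(y+\rho w,y)\,e^{\ell(t+w)}=0 .
\]
Suppose that $\chi_3$ is not almost everywhere zero. Then $\ell(t+w)-\ell(t)$ is constant in $t$ for a set of $w$ of positive measure. So $\ell'$ has uncountably many periods and is constant. But $\ell''=0$ says that $2a$ is a period of $(\log f)''$, which we excluded. Thus $\chi=0$. \qed

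\end{document}
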